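# Models of Non-Monotonic Dependence with Unknown Transformations: An Oracle Property and Its Sharp Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** Copulas with densities $c^*(T_1(u_1),\dots,T_d(u_d))$, where the $T_j$ are uniform-distribution-preserving transformations, have been proposed as models of non-monotonic dependence. Inference for the base copula $C^*$ is studied when the margins, the transformations and $C^*$ are all unknown. It is assumed that $C^*$ is smooth in the interior and that each coordinate belongs to a known, strictly totally positive pair, subject to boundary conditions and a known bound $\rho<1$ on its maximal correlation. The Gauss, Frank, Clayton and Gumbel copulas with positive dependence qualify. The model is shown to be identified up to reflections. A rank-based estimator is constructed that differs by $o_P(n^{-1/2})$ from the empirical copula of the unobserved transformed data, uniformly on compact subsets of the open cube and up to reflections. This oracle property holds for transformations with at most $n^\gamma$ monotonic pieces if $\gamma<1/2$, and for transformations of $L^2$-smoothness $s>1/4$. Both thresholds are shown to be sharp for a suitable family of base copulas, and the minimax rates beyond them are determined up to a factor $n^{o(1)}$.

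**Keywords:** Copulas, Empirical copula process, Minimax rate, Non-monotonic dependence, Oracle property, Total positivity, Uniform-distribution-preserving transformations

## 1 Introduction

A u-shaped, cross-shaped or circular relationship between two variables often becomes monotonic once each variable has been folded in the right way. McNeil, Nešlehová and Smith (2025), henceforth MNS, turn this observation into a class of copula models. Starting from a base copula $C^*$ with density $c^*$ and uniform-distribution-preserving (udp) transformations $T_1,\dots,T_d$, they use independent stochastic inversion to obtain the copula density

$$c(u_1,\dots,u_d)=c^*\big(T_1(u_1),\dots,T_d(u_d)\big). \tag{1}$$

See also McNeil and Nešlehová (2026) and, for v-transforms, McNeil (2021). The transformations describe the shape of the relationship, while the base copula describes its strength and tail behaviour.

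In practice the transformations are unknown. MNS estimate them from a matrix of sample Legendre correlations and then fit $C^*$ to the transformed data. This leaves open whether the decomposition (1) is unique, whether $C^*$ can be estimated at the rate $n^{-1/2}$, and whether the limit theory for ordinary copula data survives. There is reason for doubt. Unknown *monotonic* transformations, that is, unknown margins, already change the limit of the empirical copula process (Rüschendorf, 1976; Segers, 2012), and folds are much harder to estimate than margins.

This article has two aims. The first is to show that the folds carry no further first-order cost. Assumption 1 below asks for a smooth base copula in which each coordinate belongs to a known totally positive pair with suitable tails. Under it, we construct a rank-based estimator that is asymptotically equivalent to the empirical copula of an oracle who observes the transformed data (Theorem 2). The equivalence holds up to reflections and uniformly on compact subsets of $(0,1)^d$. The base copula is nonparametric and may be tail dependent, and the transformations need not be continuous.

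The second aim is to find exactly where this stops (Theorem 3). For sufficiently rich families of bivariate base copulas satisfying Assumption 1 uniformly, the answer is as follows.

| Transformations | Oracle property attainable | Minimax rate for $C^*$ |
|---|---|---|
| at most $n^\gamma$ monotonic pieces, $0\le\gamma<1$ | iff $\gamma<1/2$ | $n^{-\min(1/2,\,1-\gamma)+o(1)}$ |
| $L^2$-smoothness $s$, $0<s\le 1/2$ | iff $s>1/4$ | $n^{-\min(1/2,\,2s)+o(1)}$ |

Efficiency theory for Gauss copulas with unknown monotonic transformations is due to Klaassen and Wellner (1997) and Segers, van den Akker and Werker (2014). Oracle properties are known for copulas of filtered or covariate-adjusted data (Chen and Fan, 2006; Portier and Segers, 2018), where the ordering of each variable is given. Here the ordering itself must be learned. The estimation of non-monotonic transformations goes back to Breiman and Friedman (1985). Schriever (1983) showed that correspondence analysis recovers the order of a suitably dependent table, and grade correspondence analysis reorders tables to maximize rank correlations (Kowalczyk, Pleszczyńska and Ruland, 2004). Estimators of the rearranged copula, a different target in which one coordinate is reordered, are studied by Strothmann, Dette and Siburg (2024) and Dette, Kroll and Volgushev (2026). To our knowledge, none of these works gives root-$n$ inference for $C^*$ in (1) with nonparametric transformations.

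Several of our tools are borrowed. One-step corrections, such as those of Dette and Han (2026) for dependence measures, typically need a first stage that converges faster than $n^{-1/4}$. Ours is far slower, so we use Taylor corrections built from independent replicates, in the spirit of Robins et al. (2008) and Koltchinskii and Li (2023). Refining a rough global ordering by local votes is familiar from community detection (Gao et al., 2017). The lower bound uses moment matching (Lepski, Nemirovski and Spokoiny, 1999), and the exponent $1/4$ is familiar from quadratic functionals (Bickel and Ritov, 1988).

Section 2 sets out the model and proves that it is identified. The estimator and the main theorem are in Section 3, and the matching lower bounds are in Section 4. Section 5 gives an outlook on applications. All proofs are in the Appendix.

## 2 The model and its identification

### 2.1 Definitions, assumptions and examples

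A Borel map $T:[0,1]\to[0,1]$ is udp if $T(U)$ is uniform whenever $U$ is. We observe $n$ independent copies of a vector $X$ with continuous margins $F_1,\dots,F_d$ and copula density (1). We write $U_j=F_j(X_j)$ and $W_j=T_j(U_j)$, so that $W\sim C^*$.

Since (1) is a function of $W$ alone, the $U_j$ are conditionally independent given $W$, and the conditional law of $U_j$ depends only on $W_j$. It follows that bivariate margins again have the form (1), and that conditioning the other coordinates on $U_j$ is the same as conditioning them on $W_j$.

Set $T^+=T$ and $T^-=1-T$. Replacing $T_j$ by $T_j^-$ and reflecting $C^*$ accordingly does not change $c$, so identification is possible only up to such reflections.

**Definition 1.** The roughness of a udp transformation is measured by

$$\omega_T(h)=\sup_{0<y\le h}\int_0^{1-y}\{T(u+y)-T(u)\}^2\,du .$$

We say that $T$ has $L^2$-smoothness $s$ with constant $L$ if $\omega_T(h)\le Lh^{2s}$ for all $h\in(0,1)$.

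**Example 1.** If $T$ has $M$ monotonic pieces, its total variation is at most $2M$, so $\omega_T(h)\le 2Mh$. This covers every transformation that MNS derive from a piecewise strictly monotonic function. The coordinates of a Peano curve are nowhere differentiable udp transformations with $s=1/2$.

**Definition 2.** A bivariate copula with density $c$ is *admissible* if the following hold.

1. The density is positive and infinitely differentiable on $(0,1)^2$, with $\partial_1\partial_2\log c>0$. For every compact $J\subset(0,1)$ and $l\ge0$, $\partial_1^lc$ is bounded on $J\times(0,1)$ and $\partial_2^lc$ is bounded on $(0,1)\times J$.
2. Its Hirschfeld–Gebelein–Rényi maximal correlation is at most $\rho<1$.
3. Each endpoint $w_0\in\{0,1\}$ is tame or absorbing. It is *tame* if the bounds in (1) for $l=0,1$ remain valid when $J$ extends to $w_0$. It is *absorbing* if both conditional distributions converge weakly to the point mass at $w_0$ as the conditioning value tends to $w_0$.

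**Assumption 1.** The copula $C^*$ and its margins are infinitely differentiable on the open cubes. Each coordinate $j$ has a known partner $j'$ such that the $(j,j')$ margin of $C^*$ is admissible, with $\rho$ known.

For $d=2$ this says only that $C^*$ is admissible with known $\rho$. We call $\mathcal C$ a *uniform family* if its members satisfy Assumption 1 with the same partners, the same $\rho$, the same bounds on derivatives, the same positive lower bounds for $c$ and $\partial_1\partial_2\log c$ on compact sets, and uniform convergence at absorbing endpoints. A single copula satisfying Assumption 1 is a uniform family.

**Example 2.** The Gauss, Frank, Clayton and Gumbel copulas with strictly positive, imperfect dependence are admissible. Conditions (1) and (3) can be read off their densities. Both endpoints are tame for Frank and both are absorbing for Gauss and Gumbel. For Clayton, $0$ is absorbing and $1$ is tame. Condition (2) is classical for Gauss and holds for Frank because its density is bounded below. The Markov chains generated by the Clayton and Gumbel copulas are reversible and geometrically ergodic (Chen, Wu and Yi, 2009), which implies condition (2) by Roberts and Rosenthal (1997).

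### 2.2 Identification through Kendall's tau

MNS look for the transformations by maximizing generalized Spearman correlation. Under tail dependence the density is not square integrable (Beare, 2010) and a maximizer need not exist. We use Kendall's tau instead, defined for possibly tied variables as the expected product of the signs of their increments between two independent copies. For a Borel function $g$ and uniform $U$, let

$$T_g(u)=\mathbb P\{g(U)<g(u)\}+\tfrac12\mathbb P\{g(U)=g(u)\}.$$

**Theorem 1.** *Let $d=2$ and let $C^*$ satisfy condition (1) of Definition 2. Then $\tau(g(U_1),h(U_2))\le\tau(C^*)$ for all Borel $g,h$. For each $\epsilon>0$ there is $\epsilon'>0$ such that $\tau(g(U_1),h(U_2))\ge\tau(C^*)-\epsilon'$ implies*

$$\|T_g-T_1^\sigma\|_1+\|T_h-T_2^\sigma\|_1\le\epsilon\quad\text{for some }\sigma\in\{+,-\}.$$

*The same $\epsilon'$ serves a whole uniform family. In particular, a copula has at most one representation (1) with such a base copula, up to null sets and simultaneous reflection.*

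Applied to the pairs $(j,j')$, this identifies each $T_j$ up to reflection in any dimension. The proof uses the expression of Kendall's tau as an average of $2\times2$ minors (Nelsen, 1992).

## 3 Estimating the base copula

### 3.1 Construction of the estimator

Fix $\delta\in(0,1/15)$ and an even integer $t\ge2$ with $\rho^t\le1/20$. Set

$$b=n^{-\delta},\qquad k=\lceil b^{-5}\rceil,\qquad r=\lceil 1/\delta\rceil,\qquad D=\lfloor n/(k\log^2n)\rfloor .$$

A *batch* is a group of $2Dk$ observations that have not been used before. We need $O(\log n)$ batches, and hence only $O(n/\log n)$ observations.

**Step 1 (cells).** Use the order statistics of one batch to cut each axis into $D$ intervals, called cells, each containing $2k$ points of the batch.

Let $f$ be a function of one coordinate of a pair $\{j,j'\}$. Its *local average* $Sf$ is a function of the other coordinate. On each cell it equals the mean of $f$ over the first $k$ observations of a new batch that fall in that cell. If some cell receives fewer than $k$ observations, the estimator is defined arbitrarily. Steps 2–4 are carried out separately for each $j$.

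**Step 2 (ordering).** Renumber the cells of coordinates $j$ and $j'$ so as to maximize the sample Kendall's tau of the cell numbers in a new batch. Let $f$ be the indicator of the top $\lfloor D/2\rfloor$ cells of coordinate $j'$.

**Step 3 (cleaning).** Repeat $\lceil\log_2n\rceil$ times: replace $f$ by the indicator of the $\lfloor D/2\rfloor$ cells on which $S^tf$ is largest.

**Step 4 (debiasing).** Let $\Gamma$ be a smooth function equal to $0$ on $(-\infty,-1]$ and $1$ on $[1,\infty)$, with $\int x^l\Gamma'(x)\,dx=0$ for $1\le l<r$. Put $\phi_s(z)=\Gamma((s-z)/b)$. Let $Z_0,\dots,Z_r$ be versions of $Sf$ computed from $r+1$ batches, and define a function of coordinate $j$ by

$$\hat\phi_{j,s}=\sum_{l=0}^r\frac{\phi_s^{(l)}(Z_0)}{l!}\prod_{i=1}^l(Z_i-Z_0).$$

**Step 5 (copula).** Let $\mathbb P'$ be the empirical measure of the unused observations. For $a\in(0,1)^d$, let $\hat s_j$ be the smallest solution of $\mathbb P'\hat\phi_{j,s}=a_j$. It exists because the left side is continuous in $s$ and runs from $0$ to $1$. Set

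$$\hat C_n(a)=\mathbb P'\prod_{j=1}^d\hat\phi_{j,\hat s_j}.$$

The estimator depends on the data only through ranks. The idea is that, if $f$ is close to the indicator of $\{W_{j'}>1/2\}$, then $\mathbb E(f\mid X_j)$ is essentially an increasing function of $W_j$. The copula of these regression functions is therefore $C^*$.

Step 3 deals with tail dependence. A small corner of the distribution can be mislabelled in both coordinates at once, and the two errors then confirm each other under a single local average. Averaging $t$ times before thresholding removes them.

### 3.2 The oracle property

For $\sigma\in\{+,-\}^d$, let $C_n^\sigma$ be the empirical copula of the $n$ unobserved copies of $(T_1^{\sigma_1}(U_1),\dots,T_d^{\sigma_d}(U_d))$. An estimator $\hat C$ has the *oracle property* over a class of models if, for every $\epsilon\in(0,1/2)$,

$$\min_\sigma\sup_{a\in[\epsilon,1-\epsilon]^d}|\hat C(a)-C_n^\sigma(a)|=o_P(n^{-1/2})$$

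uniformly over that class.

**Theorem 2.** *Let $\mathcal C$ be a uniform family, $\alpha\in(0,1]$, $L<\infty$ and $0<\delta<\alpha/15$. For every $\epsilon\in(0,1/2)$,*

$$\min_\sigma\sup_{a\in[\epsilon,1-\epsilon]^d}|\hat C_n(a)-C_n^\sigma(a)|=o_P(n^{-1/2})+O_P(n^{-\alpha+13\delta}),$$

*uniformly over $C^*\in\mathcal C$, all continuous margins, and all udp transformations with $\omega_{T_j}(1/n)\le Ln^{-\alpha}$. In particular, $\hat C_n$ has the oracle property if $\alpha>1/2+13\delta$.*

The transformations enter only through $\omega_T(1/n)$, which measures how much $T$ changes between observations of neighbouring rank. When the oracle property holds, the suitably reflected process $\sqrt n(\hat C_n-C^*)$ is asymptotically equivalent on compact sets to the usual empirical copula process. The limit of the latter is

$$\mathbb B_{C^*}(a)-\sum_{j=1}^d\dot C_j^*(a)\,\mathbb B_{C^*}(1,\dots,1,a_j,1,\dots,1),$$

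where $\dot C^*_j$ is the $j$th partial derivative and $\mathbb B_{C^*}$ is a $C^*$-Brownian bridge (Segers, 2012).

**Remark 1.** Errors in the ordering misclassify observations with $W_j$ near $a_j$. Fixing the margins in Step 5 forces equally many errors in the two directions. Since $W_j$ carries all the information that $X_j$ holds about the other coordinates, the two kinds of error cancel to first order.

## 4 Limits of the oracle property

The lower bounds already hold for one number, Blomqvist's $\beta(C^*)=4C^*(\frac12,\frac12)-1$, whose absolute value is unaffected by reflections. For $\alpha\in(0,1/2]$, let $\mathcal T_n^\alpha$ be the set of piecewise linear udp transformations that have at most $n^{1-\alpha}$ pieces and also satisfy $\omega_T(h)\le6h^\alpha$ for all $h$.

**Theorem 3.** *There is a uniform family $\mathcal C_0$ of bivariate copulas with the following property. Let $\alpha\in(0,1/2]$, let the margins be known, let $T_2$ be the identity, and let $(C^*,T_1)$ range over $\mathcal C_0\times\mathcal T_n^\alpha$.*

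1. *For every $\epsilon>0$,*
$$\liminf_{n\to\infty}\ \inf_{\hat\beta}\ \sup_{C^*,T_1}\ \mathbb P\big(|\hat\beta-\beta(C^*)|\ge n^{-\alpha-\epsilon}\big)\ge\tfrac12 ,$$
*where the infimum is over all estimators.*
2. *No estimator has the oracle property, even when $\alpha=1/2$.*

**Corollary 1.** *Let $d=2$ and let $C^*$ range over a uniform family containing $\mathcal C_0$. Then the table in Section 1 holds. Smoothness classes are taken with a fixed constant $L\ge6$. Rates are in probability, for the uniform error on $[\epsilon,1-\epsilon]^2$ up to reflections.*

Indeed, Theorems 2 and 3 apply with $\alpha=1-\gamma$ or $\alpha=2s$, and $\delta$ can be taken arbitrarily small. The rate $n^{-1/2}$ cannot be improved, since $\mathcal C_0$ contains smooth parametric submodels.

## 5 An outlook on applications

Under the oracle property, a Hadamard differentiable functional of $C^*$ that depends only on a compact subset of the open cube, and is invariant under reflections, can be estimated with the same limit law as if the transformations were known. The following result shows that full semiparametric efficiency can also be reached.

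**Corollary 2.** *Let $d=2$ and let $C^*$ be a Gauss copula with parameter $\theta$ in a compact subset of $(0,1)$. Suppose that $\omega_{T_j}(1/n)\le Ln^{-\alpha}$ for fixed $L$ and $\alpha>1/2$. Then there is a rank-based estimator with*

$$\sqrt n(\hat\theta_n-\theta)\rightsquigarrow N\big(0,(1-\theta^2)^2\big).$$

This variance is the information bound for unknown monotonic transformations, and indeed for bivariate normal data with unknown variances (Klaassen and Wellner, 1997).

The results have limitations. They concern the estimator of Section 3.1 and do not analyse the procedure of MNS. Step 2 is a combinatorial optimization for which we give no fast algorithm, although any initial labelling whose error tends to zero can replace it. The tuning constants are chosen for the proof and not for small samples. Uniformity up to the boundary of the cube, and stochastic inversion with dependent randomizers, are not treated.

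# Appendix

## S1 Technical foundations

In this section the hypotheses of Theorem 2 are in force. As the estimator is rank-based, we take $X=U$. A function of $w$ is identified with its composition with the relevant $T$, and norms refer to Lebesgue measure. Implied constants are uniform over the model class but may depend on the tuning constants and on the compact intervals in use. "With high probability" means with probability tending to one, uniformly. Put

$$\nu=n^{-\alpha+10\delta}\log^4n,\qquad \zeta=k^{-1/2}\log n .$$

For large $n$ we have $1/n\le\nu\le b^5$, $\zeta\le b^{5/2}\log n$ and $b^r\le1/n$.

### S1.1 Cells and local averages

By Chernoff bounds, with high probability every cell has length $(1+o(1))/D$ and receives at least $k$ points of every later batch. We condition on the cells. For each local average we also condition on which observations fall in the cells being averaged over.

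Let $\Pi$ denote averaging over cells, let $v_I$ be the variance of $T$ on cell $I$, and let $\lambda(u)$ be the mean of $|T(u)-T(u')|$ over $u'$ in the cell of $u$. The triangle inequality gives $\omega_T(mh)\le m^2\omega_T(h)$ for integers $m$. Therefore

$$\|\lambda\|_2^2\le2\sum_I|I|v_I=\sum_I\frac1{|I|}\int_I\!\int_I\{T(u)-T(u')\}^2\,du\,du'\lesssim\omega_T(2/D)\lesssim\nu. \tag{S1}$$

Fix a pair $\{j,j'\}$ with base density $c$. For a function $f$ of one coordinate, let $Kf(w)$ be its conditional expectation given that the $W$-value of the other coordinate is $w$. We use the letter $K$ for both directions. Definition 2 gives

$$\|Kf\|_1\le\|f\|_1,\qquad\|Kf\|_2\le\rho\|f\|_2+\|f\|_1,\qquad\sup_J|(Kf)^{(l)}|\lesssim\|f\|_1 \tag{S2}$$

for compact $J\subset(0,1)$. For $l\le1$, $J$ may extend to a tame endpoint. Applying this on a slightly larger interval shows that, for $0\le f\le1$,

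$$|Kf(w)-Kf(w')|\lesssim|w-w'|\qquad(w\in J,\ w'\in(0,1)). \tag{S3}$$

For such $f$, the values of $Sf$ on different cells are independent, with mean $\Pi Kf$. By Hoeffding's inequality, each deviates from its mean by more than $\zeta$ with probability at most $2e^{-2\log^2n}$. With high probability, no such deviation occurs anywhere in the construction.

Define the ideal iterates $f_0^*=I_{\{w>1/2\}}$ and $f_i^*=Kf_{i-1}^*$. The derivative $(f_i^*)'(w)$ is the conditional covariance of the two increasing functions $f_{i-1}^*$ and $\partial_1\log c(w,\cdot)$. By induction, for $i\ge1$:

- $(f_i^*)'$ is positive and bounded below on compact sets;
- $f_i^*(w)\to w_0$ as $w$ tends to an absorbing endpoint $w_0$;
- $f_i^*$ is uniformly continuous on $(0,1)$.

All three statements hold uniformly over $\mathcal C$. Finally, $\|f_t^*-\frac12\|_2\le\rho^t/2$, so monotonicity gives $|f_t^*(\frac12)-\frac12|\le\rho^t/\sqrt2<0.04$.

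### S1.2 The labels

Given $\eta>0$, the *gross errors* of a labelling $f$ of coordinate $j'$ form the set $\{f\ne f_0^*,\ |W_{j'}-\frac12|>\eta\}$.

**Lemma S1.** *Step 2 determines a sign $\sigma_j$ with the following property. After both coordinates of the pair are reflected if $\sigma_j=-$, for every $\eta>0$ the gross errors of the output of Step 3 have measure $O_\eta(\nu)$ with high probability.*

*Proof.* **The initial labels.** There are at most $e^{2D\log n}$ pairs of orderings. By Hoeffding's inequality for U-statistics, the sample tau of a given pair differs from its population value by more than $y$ with probability at most $2e^{-Dky^2/2}$. So all these differences are $o(1)$ with high probability.

Order the cells by their means of $T$. Since $\|\Pi T-T\|_2\to0$, this ordering has population tau within $o(1)$ of that of the base pair. Theorem 1 therefore applies to the selected ordering and supplies $\sigma_j$. After reflection, which preserves admissibility, the initial $f$ differs from $f_0^*$ on a set of measure $o(1)$.

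**Propagation of errors in one round.** Choose a compact interval $J\supset[\frac14,\frac34]$ such that $|f_t^*-w_0|\le0.1$ between $J$ and each absorbing endpoint $w_0$. Let $J^+$ be $J$ extended to the tame endpoints. It suffices to treat small $\eta$. In this proof, constants depend on $\eta$ only where indicated.

Suppose that a round starts from $f_0$, whose set $G$ of gross errors has measure $x$, and put $f_i=Sf_{i-1}$. We use three bounds:

- $|f_0-f_0^*|\le I_{\{|w-1/2|\le\eta\}}+I_G$;
- $KI_{\{|w-1/2|\le\eta\}}=O(\eta)$ everywhere, by condition (1) of Definition 2;
- $|\Pi f_i^*-f_i^*|\le\eta+O_\eta(\lambda)$ for $i\geq1$, by uniform continuity.

By induction, for $1\le i\le t$,

$$|f_i-f_i^*|\le O(\eta)+e_i,\qquad\text{where } e_0=I_G,\quad e_i=\Pi Ke_{i-1}+O_\eta(\lambda).$$

By (S1) and (S2),

$$\|e_i\|_1\le x+O_\eta(\sqrt\nu),\qquad\|e_t\|_2\le\rho^t\sqrt x+tx+O_\eta(\sqrt\nu). \tag{S4}$$

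Let $m=Kf_{t-1}$. By (S2) and (S4), $m-f_t^*$ and its derivative are $O(\eta+x)+o(1)$ on $J^+$. Hence, if $\eta$ and $x$ are small and $n$ is large, there is $\kappa>0$, not depending on $\eta$, such that for both $a=\frac12\pm\frac34\eta$,

$$m(a)\in[0.45,0.55],\qquad\frac{m(w)-m(a)}{w-a}\ge\kappa\quad(w\in J^+\setminus\{a\}).$$

Where $W\in J^+$, (S3) gives $|f_t-m|\le\zeta+O(\lambda)$. Where $W$ lies between $J$ and an absorbing endpoint $w_0$, we have $|f_t-w_0|\le0.1+O(\eta)+e_t$.

Let $B=\{e_t>\frac14\}\cup\{\lambda>\kappa'\eta\}$, with $\kappa'>0$ a sufficiently small constant. The preceding bounds show that, outside $B$,

$$f_t-m(a)\ \text{ has the sign of }\ W-a\ \text{ whenever }|W-a|\ge\eta/4. \tag{S5}$$

By Chebyshev's inequality, (S1) and (S4),

$$|B|\le48\,(x/400+t^2x^2)+O_\eta(\nu)\le x/2+O_\eta(\nu)\qquad\text{if }x\le1/(128t^2).$$

**Thresholding.** Suppose also that $x\le\eta/4$, so that $|B|\le\eta/4$ for large $n$. Assume that a point outside $B$ with $W>\frac12+\eta$ receives the new label $0$. By (S5) with $a=\frac12+\frac34\eta$, every point with label $1$ has $f_t>m(a)$, and hence lies in $B\cup\{W>\frac12+\frac\eta2\}$. This set has measure at most $\frac12-\frac\eta4$, whereas the points with label $1$ have measure $\frac12+o(1)$. This is a contradiction, and the case $W<\frac12-\eta$ is symmetric.

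The new gross errors therefore lie in $B$. Each round replaces $x$ by at most $x/2+O_\eta(\nu)$, with the same constant in every round. After $\lceil\log_2n\rceil$ rounds, $x\le1/n+O_\eta(\nu)=O_\eta(\nu)$. ∎

### S1.3 Smoothed indicators

From now on we replace each $T_j$ by $T_j^{\sigma_j}$, reflect $C^*$ accordingly, and condition on Steps 1–3. Fix compact intervals $J\subset J'\subset J''$ in $(0,1)$, each contained in the interior of the next. We consider one coordinate and drop its index.

Let $f$ be the final labelling of the partner, and let $\tilde f$ be $f$ with its gross errors corrected. Put $\bar m=\Pi Kf$, which is the mean of each $Z_i$, and $\mu=K\tilde f$. By Lemma S1, $\|\bar m-\Pi\mu\|_1\lesssim\nu$.

We have $\mu-f_1^*=O(\eta)$ everywhere, and the same bound holds for its derivative on a neighbourhood of $J''$. We can therefore fix $\eta$ so small that, for some $\kappa>0$,

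$$\frac{\mu(w)-\mu(a)}{w-a}\ge\kappa\qquad(a\in J'',\ w\in(0,1)\setminus\{a\}). \tag{S6}$$

By (S2), the inverse $q$ of $\mu$ on $J''$ has bounded derivatives of every order.

For $a\in J'$, define $\varphi_a(w)=\phi_{\mu(a)}(\mu(w))$. By (S6), it equals $I_{\{w\le a\}}$ when $|w-a|\ge b/\kappa$. Hence $|\varphi_a^{(l)}|\lesssim b^{-l}$ on all of $(0,1)$. Also by (S6),

$$\varphi_a(w)=\int I_{\{w\le q(\mu(a)-bx)\}}\,\Gamma'(x)\,dx. \tag{S7}$$

**Lemma S2.** *Write $s=\mu(a)$.*

1. *Uniformly in $a\in J'$,*
$$\|\phi_s(\bar m)-\Pi\varphi_a\|_1+\|\Pi\varphi_a-\varphi_a\|_2^2+\|\phi_s(\bar m)-\varphi_a\|_2^2\lesssim b^{-2}\nu .$$
2. *Uniformly in $a\in J$, we have $W\ge a-4b/\kappa$ on $\{\bar m\ge s-2b\}$ and $W\le a+4b/\kappa$ on $\{\bar m\le s+2b\}$, except on a set of measure $O(b^{-2}\nu)$.*

*Proof.* (1) The second term is bounded using $|\varphi_a'|\lesssim1/b$ and (S1). The third is controlled by the first two, since all the functions are bounded.

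In the first term, replacing $\bar m$ by $\Pi\mu$ costs $O(\nu/b)$. Consider a cell $I$ on which $W$ has mean $\bar w$. Taylor's formula gives $|\Pi\varphi_a-\varphi_a(\bar w)|\lesssim b^{-2}v_I$. It remains to compare $\phi_s(\Pi\mu)$ with $\varphi_a(\bar w)$.

If $\bar w\in J''$, then $|\mu(w)-\mu(\bar w)-\mu'(\bar w)(w-\bar w)|\lesssim(w-\bar w)^2$ for all $w$. Therefore $|\phi_s(\Pi\mu)-\varphi_a(\bar w)|\lesssim v_I/b$.

If $\bar w$ lies below $J''$, let $2y$ be the distance from $J'$ to the complement of $J''$. By Chebyshev's inequality, $W\le a-y$ on all but a fraction $v_I/y^2$ of the cell. By (S6), $\Pi\mu\le s-\kappa y+v_I/y^2$. Thus $\phi_s(\Pi\mu)=1=\varphi_a(\bar w)$ unless $v_I$ exceeds a positive constant. The case of $\bar w$ above $J''$ is symmetric.

In every case the error is $O(b^{-2}v_I)$. Summing over cells and using (S1) proves the claim.

(2) Let $a_-=q(s-3b)$. Where $\bar m\ge s-2b$ and $W<a-4b/\kappa$, we have $\phi_{s-3b}(\bar m)=0$ and $\varphi_{a_-}=1$. Apply part (1) at $a_-$. The other statement follows in the same way from $q(s+3b)$. ∎

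## S2 Proofs

### S2.1 Proofs from Section 2

*Proof of Theorem 1.* Let $(U',W')$ be an independent copy of $(U,W)$. Set

$$S_g=\operatorname{sgn}\{g(U_1')-g(U_1)\}\operatorname{sgn}(W_1'-W_1),\qquad A_g(w,w')=\mathbb E(S_g\mid W_1=w,\,W_1'=w').$$

Define $S_h$ and $A_h$ likewise from the second coordinate. The functions $A_g$ and $A_h$ are symmetric and take values in $[-1,1]$. By conditional independence,

$$\tau(g(U_1),h(U_2))=2\int_{w<w'}\int_{z<z'}A_g(w,w')\,A_h(z,z')\,\Delta,$$

where $\Delta=c^*(w,z)c^*(w',z')-c^*(w,z')c^*(w',z)$. For $(g,h)=(T_1,T_2)$ we have $A_g=A_h=1$. Hence

$$\tau(C^*)-\tau(g(U_1),h(U_2))=2\int_{w<w'}\int_{z<z'}(1-A_gA_h)\,\Delta .$$

Since $\partial_1\partial_2\log c^*>0$, the minor $\Delta$ is positive. It is bounded below on compact subsets of the domain, uniformly over a uniform family. So the left side is nonnegative, and if it is small then $\mathbb ES_g\cdot\mathbb ES_h=4\iint A_gA_h$ is close to $1$. Both factors are then close to a common sign $\sigma$.

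Finally, $2T_g(u)-1=\mathbb E\operatorname{sgn}\{g(u)-g(U_1')\}$, and the same formula holds with $T_1$ in place of both $T_g$ and $g$. This gives

$$2\|T_g-T_1^\sigma\|_1\le\mathbb E|S_g-\sigma|=1-\sigma\,\mathbb ES_g,$$

and likewise for $h$. Given two representations, each pair of transformations maximizes Kendall's tau, so the two pairs agree up to simultaneous reflection. ∎

### S2.2 Proofs from Section 3

*Proof of Theorem 2.* Put $\Lambda=\|\Gamma\|_\infty+2$ and $J=[\epsilon/(2\Lambda),\,1-\epsilon/(2\Lambda)]$, and use the notation of Section S1.3. We write $P$ for expectation over a new observation, with the batches held fixed.

**The debiased indicators.** Given $Z_0$, the mean of $\hat\phi_s$ is the Taylor polynomial of $\phi_s$ at $Z_0$, evaluated at $\bar m$. Its bias is therefore at most a constant times

$$b^{-r-1}\,\mathbb E|Z_0-\bar m|^{r+1}\lesssim(b\sqrt k)^{-r-1}\le 1/n .$$

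On any cell where some $|Z_i-\bar m|$ exceeds $\zeta$, redefine $\hat\phi_s$ to be $\phi_s(\bar m)$. With high probability this changes nothing, and it alters the mean by $O(b^{-r}e^{-2\log^2n})$. Since $\zeta=o(b)$, we obtain

$$\hat\phi_s=\bar\phi_s+N_s,\qquad\bar\phi_s=\phi_s(\bar m)+O(1/n),\qquad|N_s|\lesssim\frac\zeta b\,I_{\{|\bar m-s|\le2b\}}. \tag{S8}$$

Here $\bar\phi_s$ is the mean over the batches of Step 4. The noise $N_s$ is centred, constant on cells, and independent across cells and coordinates. Both $\hat\phi_s$ and $\bar\phi_s$ are $O(1/b)$-Lipschitz in $s$.

For $a\in J^d$, write $\hat\phi_j$, $\bar\phi_j$ and $N_j$ for these functions at $s_j=\mu_j(a_j)$, and $\varphi_j$ for $\varphi_{a_j}$ in coordinate $j$. By (S8), Lemma S2 and $\nu\le b^5$,

$$\|\hat\phi_j-\varphi_j\|_2+\|\bar\phi_j-\varphi_j\|_2\lesssim b^{3/2}\log n. \tag{S9}$$

Let $\psi_j(w)=\mathbb E(\prod_{i\ne j}\varphi_i\mid W_j=w)$. By (S7), this is an integral of $\dot C_j^*(w,\cdot)$ over points within $O(b)$ of $(a_i)_{i\ne j}$, against a signed measure of total mass one and bounded variation. Hence $\psi_j$ is bounded on $(0,1)$ and Lipschitz on $J''$, and

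$$\psi_j(w)=\dot C_j^*(a)+O(|w-a_j|+b). \tag{S10}$$

**The key approximation.** Define

$$\Psi_a(y)=\prod_jy_j-\sum_j\dot C_j^*(a)\,y_j,\qquad\mathbf 1_a=\big(I_{\{W_j\le a_j\}}\big)_{j\le d}.$$

We claim that

$$\sup_{a\in J^d}\big|\mathbb P'\Psi_a(\hat\phi)-\mathbb P'\Psi_a(\mathbf 1_a)\big|=o_P(n^{-1/2})+O_P(b^{-2}\nu). \tag{S11}$$

It suffices to prove this on a grid of mesh $n^{-3}$. Indeed, $\hat\phi_j$ is $O(1/b)$-Lipschitz in $a_j$, and with high probability no grid interval contains two observed values of $W_j$. We split the difference into four parts.

*(i) Sampling.* The function $\Psi_a(\hat\phi)-\Psi_a(\mathbf 1_a)$ is bounded and, by (S9), has second moment $O(b)$. The observations in $\mathbb P'$ are independent of the batches. Bernstein's inequality and a union bound show that $\mathbb P'-P$, applied to this function, is $O_P(\sqrt{b\log n/n})$ uniformly on the grid.

*(ii) Noise.* Replace $\hat\phi_j$ by $\bar\phi_j$ one coordinate at a time. The $j$th replacement changes $P\Psi_a$ by

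$$\sum_IN_j(I)\int_I\xi,\qquad\xi(u)=\mathbb E\Big(\prod_{i\ne j}y_i\,\Big|\,U_j=u\Big)-\dot C_j^*(a),$$

where each $y_i$ is $\hat\phi_i$ or $\bar\phi_i$. The function $\xi$ is independent of $N_j$.

Only cells in the band $\mathcal B=\{|\bar m_j-s_j|\le2b\}$ contribute. By (S9), $\xi$ is within $O(b^{3/2}\log n)$ of $\psi_j-\dot C_j^*(a)$ in $L^2$. By (S10) and Lemma S2(2),

$$\|(\psi_j-\dot C_j^*(a))I_{\mathcal B}\|_2^2\lesssim b^3+b^{-2}\nu\lesssim b^3 .$$

Given $\xi$, the summands are independent, centred and bounded. The sum of their squared bounds is at most a constant times

$$\frac{\zeta^2}{b^2D}\,\|\xi I_{\mathcal B}\|_2^2\lesssim\frac{b\log^4n}{kD}\lesssim\frac{b\log^6n}{n}.$$

Hoeffding's inequality and a union bound give $P\Psi_a(\hat\phi)-P\Psi_a(\bar\phi)=O_P(\sqrt{b\log^7n/n})=o_P(n^{-1/2})$, uniformly on the grid.

*(iii) Averaging over cells.* By (S8) and Lemma S2(1), replacing each $\bar\phi_j$ by $\Pi\varphi_j$ costs $O(b^{-2}\nu)$.

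Now expand $P\Psi_a(\Pi\varphi)-P\Psi_a(\varphi)$ in the differences $\Pi\varphi_j-\varphi_j$. The linear part of $\Psi_a$ contributes nothing. Terms containing two or more differences are $O(b^{-2}\nu)$, by the Cauchy–Schwarz inequality and Lemma S2(1). The term containing only the $j$th difference is

$$P\{(\Pi\varphi_j-\varphi_j)\psi_j\}=-\sum_I|I|\operatorname{cov}_I(\varphi_j,\psi_j),$$

where $\operatorname{cov}_I$ is the covariance on cell $I$. For all $w,w'$,

$$|\varphi_j(w)-\varphi_j(w')|\,|\psi_j(w)-\psi_j(w')|\lesssim(w-w')^2/b .$$

If both points lie in $J''$, this follows from the Lipschitz bounds. Otherwise, either $\varphi_j(w)=\varphi_j(w')$ or $|w-w'|$ is bounded below. Hence $|\operatorname{cov}_I(\varphi_j,\psi_j)|\lesssim v_I/b$, and the term is $O(\nu/b)$ by (S1).

*(iv) Smoothing.* By (S7),

$$P\prod_j\varphi_j=\int C^*\big(q_1(s_1-bx_1),\dots,q_d(s_d-bx_d)\big)\prod_j\Gamma'(x_j)\,dx=C^*(a)+O(b^r),$$

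because the moments of $\Gamma'$ of orders $1,\dots,r-1$ vanish. Similarly $P\varphi_j=a_j+O(b^r)$. Thus $P\Psi_a(\varphi)-P\Psi_a(\mathbf 1_a)=O(1/n)$, which completes the proof of (S11).

**The margins.** Apply the same four steps to $\hat\phi_j$ alone. The sampling error is $O_P(\sqrt{\log n/n})$, the noise is $O_P((\zeta/b)\sqrt{\log n/D})$, and the bias is $O(b^{-2}\nu)$. Hence

$$\sup_{a_j\in J}\big|\mathbb P'\hat\phi_{j,\mu_j(a_j)}-a_j\big|=O_P(x_n),\qquad x_n=n^{-1/2+2\delta}+b^{-2}\nu. \tag{S12}$$

For $s\le\mu_j(\min J)$, the function $|\hat\phi_{j,s}|$ is at most $\Lambda$ and vanishes where $\bar m_j>\mu_j(\min J)+2b$. By Lemma S2(2), $\mathbb P'\hat\phi_{j,s}\le\Lambda\min J+o_P(1)=\epsilon/2+o_P(1)$, uniformly in such $s$. A symmetric bound holds for $1-\hat\phi_{j,s}$ when $s\ge\mu_j(\max J)$.

So, with high probability, for all $a\in[\epsilon,1-\epsilon]^d$ we can write $\hat s_j=\mu_j(\hat a_j)$ with $\hat a_j\in J$. By (S12), $\hat a-a=O_P(x_n)$ uniformly.

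**Conclusion.** By the definition of $\hat s_j$, and with $\hat\phi$ evaluated at $\hat a$,

$$\hat C_n(a)=\mathbb P'\Psi_{\hat a}(\hat\phi)+\sum_j\dot C_j^*(\hat a)\,a_j .$$

We have $P\Psi_{\hat a}(\mathbf 1_{\hat a})=C^*(\hat a)-\sum_j\dot C_j^*(\hat a)\hat a_j$, so (S11) gives

$$\hat C_n(a)=C^*(\hat a)+\sum_j\dot C_j^*(\hat a)(a_j-\hat a_j)+(\mathbb P'-P)\Psi_{\hat a}(\mathbf 1_{\hat a})+o_P(n^{-1/2})+O_P(b^{-2}\nu).$$

The first two terms equal $C^*(a)+O_P(x_n^2)$, and $x_n^2=o(n^{-1/2})+O(b^{-2}\nu)$.

The empirical process indexed by orthants is asymptotically equicontinuous, uniformly over copulas, and $\mathbb P'$ omits only $o(n)$ observations. We may therefore replace $\hat a$ by $a$, and $\mathbb P'$ by the full empirical measure $\mathbb P_n$, at a cost of $o_P(n^{-1/2})$. The last replacement holds simultaneously for all $2^d$ choices of signs. Thus

$$\hat C_n(a)-C^*(a)=(\mathbb P_n-P)\Psi_a(\mathbf 1_a)+o_P(n^{-1/2})+O_P(b^{-2}\nu). \tag{S13}$$

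The same concluding argument applies to $C_n^\sigma$, with exact indicators and with the empirical quantiles as $\hat a_j$. It gives (S13) without the last term. Since $b^{-2}\nu=O(n^{-\alpha+13\delta})$, the theorem follows. ∎

### S2.3 Proofs from Section 4

*Proof of Theorem 3.* **The base copulas.** Let $P_{2l}$, $l\ge1$, be the Legendre polynomial of degree $2l$ on $[-1,1]$. Let $F_\vartheta$ and $Q_\vartheta$ be the distribution and quantile functions of the density $\frac12(1+\vartheta P_{2l})$, which has mean zero. Put

$$c^*_\vartheta(w,z)=1+Q_\vartheta(w)\,(z-\tfrac12).$$

Let $\mathcal C_0$ consist of these copulas for all $l\ge1$ and $0\le\vartheta\le\vartheta_l$, where $\vartheta_l\max_{0\le i\le l}\|P_{2l}^{(i)}\|_\infty=\frac12$.

The derivatives of each fixed order are bounded over $\mathcal C_0$. Moreover $\frac12\le c_\vartheta^*\le\frac32$, and $\partial_1\partial_2\log c_\vartheta^*=Q_\vartheta'/(c_\vartheta^*)^2$ is bounded below. So $\mathcal C_0$ is a uniform family, with tame endpoints and $\rho=\frac12$. Direct integration and Legendre's equation give

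$$\beta(C_\vartheta^*)=\frac18+\frac\vartheta4\int_0^1xP_{2l}(x)\,dx,\qquad\int_0^1xP_{2l}(x)\,dx=\frac{P_{2l}(0)}{2-2l(2l+1)}\ne0. \tag{S14}$$

**Two priors.** Let $N\ge n$ and $p=n^{1-\alpha}/(8N)$. Divide $[0,1]$ into $N$ equal intervals and declare each *active* independently with probability $p$. Under prior $i\in\{0,1\}$, define a random function $m$ as follows. On inactive intervals, $m(u)=2u-1$. On each active interval, $m$ is a constant drawn independently from $F_i$.

Take the base copula $C^*_{ip}$, which lies in $\mathcal C_0$ for large $n$, and the udp transformation

$$T_1(u)=\mathbb P\{m(U)<m(u)\}+\mathbb P\{m(U)=m(u),\ U\le u\}.$$

With high probability, the number $M$ of active intervals is at most $n^{1-\alpha}/4$. We check that $T_1\in\mathcal T_n^\alpha$ on this event.

- The function $T_1$ is piecewise linear, with at most $3M+1\le n^{1-\alpha}$ pieces.
- For $h\le1/n$, Example 1 gives $\omega_{T_1}(h)\le2n^{1-\alpha}h\le2h^\alpha$.
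- On inactive intervals $|T_1(u)-u|\le M/N$, so $\|T_1-\mathrm{id}\|_2^2\le2M/N\le n^{-\alpha}/2$. For $h>1/n$ this gives $\omega_{T_1}(h)\le3h^2+3n^{-\alpha}\le6h^\alpha$.

**Reduction to a simpler density.** Let $G$ be the distribution function of $F_{ip}(m(U))$ given $m$. Then $G(y)$ has mean $y$ and is a sum of $N$ independent terms, each with variance at most $p/N^2$.

We have $F_{ip}\circ m=G^{-1}\circ T_1$ almost everywhere, and $Q_{ip}$ is $4$-Lipschitz. Also $\int(G^{-1}(y)-y)^2dy=\int(G(y)-y)^2dy$, since both sides integrate $2|x-y|$ over the region between the graph of $G$ and the diagonal. Hence

$$\mathbb E\|Q_{ip}\circ T_1-m\|_2^2\le16\,\mathbb E\int_0^1(G(y)-y)^2dy\le16p/N .$$

So the expected Kullback–Leibler divergence between $n$ observations from our model and $n$ observations from the density $1+m(u)(v-\frac12)$ is $O(np/N)=o(1)$. We may work with the latter density.

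**Comparison of the two mixtures.** Condition on the first coordinates of the sample, which are uniform under both priors. The second coordinates are then independent across intervals.

In an interval containing $j$ observations, their mixture density is $(1-p)R+pR_i$. Here $R\ge2^{-j}$ does not depend on $i$, and

$$R_i=\int\prod_{a=1}^j\{1+x(v_a-\tfrac12)\}\,dF_i(x)\le(3/2)^j .$$

Since $F_0$ and $F_1$ have the same moments up to order $2l-1$, we have $R_0=R_1$ for $j<2l$. For $j\ge 2l$, the chi-squared divergence is at most $4p^23^j$. An interval contains $j$ observations with probability at most $(n/N)^j/j!$. The Kullback–Leibler divergence between the two mixtures is therefore at most

$$4Np^2\sum_{j\ge2l}\frac{(3n/N)^j}{j!}\le4e^3Np^2\,(3n/N)^{2l}. \tag{S15}$$

**Part 1.** Take $N=\lceil n^{1+\epsilon/2}\rceil$ and $l>1/\epsilon$. Since $Np^2\le n$, the bound (S15) tends to zero. By (S14), the two values of $\beta$ differ by a nonzero multiple of $p\asymp n^{-\alpha-\epsilon/2}$. Le Cam's two-point argument gives the claim.

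**Part 2.** For $\alpha<1/2$ this follows from part 1. For $\alpha=1/2$, take $l=1$ and $N=An$ with $A$ a large integer. By (S15) and Pinsker's inequality, the limit superior of the total variation distance between the two mixtures is $O(A^{-3/2})$. By (S14), the two values of $\beta$ are $\frac18$ and $\frac18+(256A\sqrt n)^{-1}$.

Suppose that $\hat C$ has the oracle property, and set $\hat\beta=|4\hat C(\frac12,\frac12)-1|$. Under both priors, $\sqrt n(\hat\beta-\beta)$ converges to the same law $N(0,\varsigma^2)$, where $\varsigma^2=16\operatorname{var}\Psi_a(\mathbf 1_a)>0$ is computed under $C_0^*$ at $a=(\frac12,\frac12)$.

Thus $\mathbb P(\hat\beta>\frac18)$ tends to $\frac12$ under prior $0$ and to $\Phi(1/(256A\varsigma))$ under prior $1$, where $\Phi$ is the standard normal distribution function. The difference is of order $1/A$, which exceeds the total variation bound for large $A$. This is a contradiction. ∎

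### S2.4 Proofs from Section 5

*Proof of Corollary 2.* Choose $\delta$ so that $\hat C_n$ has the oracle property. For $R>0$, let $\ell$ denote truncation to $[-R,R]$, and put

$$H_R(C)=\int_{-R}^R\int_{-R}^R\{C(\Phi(x),\Phi(y))-\Phi(x)\Phi(y)\}\,dx\,dy .$$

Let $Y_j=\Phi^{-1}(W_j)$. At the Gauss copula, $H_R$ equals $h_R(\theta)=\operatorname{cov}(\ell(Y_1),\ell(Y_2))$, and $h_R'(\theta)=\mathbb P(|Y_1|\le R,\,|Y_2|\le R)$. Reflections change $H_R$ only by a sign, up to $O(1/n)$ for empirical copulas.

By Theorem 2 and (S13), the estimator $h_R^{-1}(|H_R(\hat C_n)|)$ is asymptotically linear, uniformly over the model. Integrating $\Psi_a(\mathbf 1_a)$ shows that its influence function is, up to centring,

$$\frac1{h_R'(\theta)}\Big\{\ell(Y_1)\ell(Y_2)-\sum_{j=1}^2\int_0^{\ell(Y_j)}\mathbb E\big(\ell(Y_2)\mid Y_1=x\big)\,dx\Big\}.$$

The conditional expectation is bounded in absolute value by $\theta|x|$ and tends to $\theta x$ as $R\to\infty$. So the influence function converges in $L^2$, uniformly in $\theta$, to $Y_1Y_2-\theta(Y_1^2+Y_2^2)/2$. This has mean zero and variance $(1-\theta^2)^2$. Letting $R=R_n\to\infty$ sufficiently slowly gives $\hat\theta_n$. ∎
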